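# Optimal Sample Exponents for Stochastic Multi-level Compositional Optimization with Low-order Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finding an $\epsilon$-stationary point of a composition of smooth Lipschitz maps, given unbiased bounded-variance samples of each map and its Jacobian. The known $\mathcal O(\epsilon^{-4})$ sample complexity is optimal when the dimension may grow with $1/\epsilon$. We determine the best exponent achievable at every fixed depth and width when each level has *order* $q$, meaning that it is a sum of terms involving at most $q$ coordinates each. This exponent is $2$ for $q\le2$, $3$ for $q=3$, and $4$ for $q\ge4$. Average smoothness changes it only for $q\ge4$, where it becomes $3$.

Our method for $q\le3$ reconstructs function increments from Jacobian samples on nested grids. Its sample count is polynomial in the width, but its running time is exponential in the input dimension. For $q=3,4$ and every $\kappa>0$, we prove an $\epsilon^{-q+\kappa}$ lower bound for all randomized algorithms, at a width that depends only on $\kappa$. Finally, we show that access to the levels is essential. Order-one compositions can be solved with $\widetilde{\mathcal O}(\epsilon^{-2})$ level-wise samples, yet they can require $\epsilon^{-3+\kappa}$ unbiased samples of the overall objective and its gradient.

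## 1 Introduction

The subject of this paper is the stochastic multi-level problem

$$\min_{\mathbf x\in\mathbb R^{d_0}}F(\mathbf x)=f_T\circ\cdots\circ f_1(\mathbf x),\qquad f_i:\mathbb R^{d_{i-1}}\to\mathbb R^{d_i},\quad d_T=1.\tag{1}$$

The levels are smooth, Lipschitz and possibly non-convex, and they are observed through noisy values and Jacobians. We call $T$ the depth and $d=\max_i d_i$ the width. The goal is an $\epsilon$-stationary point, that is, a point with $\|\nabla F(\mathbf x)\|\le\epsilon$.

Nesting is usually treated as an obstacle, because it biases the natural gradient estimate. Methods are therefore designed to recover the single-level rates. Jiang et al. (2026) obtain $\mathcal O(\epsilon^{-4})$ samples under standard smoothness. Zhang and Xiao (2021) and Jiang et al. (2022) obtain $\mathcal O(\epsilon^{-3})$ under average smoothness. Both rates match the single-level lower bounds of Arjevani et al. (2023).

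Those lower bounds place all the difficulty in one level, whose dimension grows polynomially in $1/\epsilon$. However, an objective is often written as a composition because its levels are simple. We say that a map has **order $q$** if it is a finite sum of maps that each depend on at most $q$ input coordinates.

Affine maps and coordinate-wise activations have order one, so every multilayer perceptron is a composition of order-one levels. Quadratic maps and pairwise interactions have order two. For example, the three levels of the portfolio problem in Jiang et al. (2026) have orders one, two and one, although their derivatives are not globally bounded. In all these cases $F$ itself may couple every coordinate. We therefore ask: *for which orders is $\epsilon^{-4}$ the right rate, and for which does average smoothness help?*

We answer both questions for every $q$. The table gives the infimum of the exponents $e$ such that $\mathcal O(\epsilon^{-e})$ samples suffice at every fixed depth and width (Corollary 4.6).

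| Order of the levels | $q=1$ | $q=2$ | $q=3$ | $q\ge4$ |
|---|---|---|---|---|
| Standard smoothness | 2 | 2 | 3 | 4 |
| Average smoothness | 2 | 2 | 3 | 3 |

Our contributions are the following.

- For $q\le3$, we give a method that uses $\widetilde{\mathcal O}(\epsilon^{-\max\{q,2\}})$ samples at any fixed depth, with a constant polynomial in the width. It needs no average smoothness and no bound on function values. For $q\le2$, its exponent is that of estimating a single gradient. The guarantee concerns samples only, since the running time is exponential in $d_0$.
- For $q=3,4$, we show that every randomized algorithm needs $\epsilon^{-q+\kappa}$ samples on two-level problems of width $\mathcal O(\kappa^{-3})$, once $\epsilon$ is small enough. The bound for $q=3$ holds under average smoothness.
- On order-one compositions whose depth and width depend only on $\kappa$, we show that an unbiased oracle for $F$ and $\nabla F$ requires $\epsilon^{-3+\kappa}$ samples. Level-wise access can thus be polynomially more useful than the oracle that multi-level methods try to imitate.

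## 2 Related Work

### 2.1 Multi-level Optimization

The first guarantees for (1) had exponents that grew with $T$ (Yang et al., 2019). Later work removed this dependence (Chen et al., 2021; Zhang and Xiao, 2021; Balasubramanian et al., 2022; Jiang et al., 2022). Our starting point is Jiang et al. (2026), whose oracle and assumptions we adopt.

Their batch-free method corrects each function-value estimate with a sampled Jacobian, as do Ruszczyński (2021) and Balasubramanian et al. (2022). We extend this correction from a trajectory to a whole ball. We make it unbiased by sampling a random point of each segment, a device used for instance by Cutkosky et al. (2023). We allocate samples across grids in the spirit of multilevel Monte Carlo (Heinrich, 2001).

### 2.2 Low-dimensional Structure and Lower Bounds

Low order is a form of partial separability (Griewank and Toint, 1982). The anchored decomposition that we use is classical (Kuo et al., 2010). A related notion of sparsity governs regression rates for composed functions (Schmidt-Hieber, 2020).

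Stationarity in fixed dimension with exact oracles was studied by Vavasis (1993), Bubeck and Mikulincer (2020), and Hollender and Zampetakis (2023). Our outer loop is a quantitative version of the principle of Ekeland (1974). Its invariant is close to the "unreachability" invariant of Hollender and Zampetakis. Two recent preprints show that the exact-oracle exponent $2$ is optimal for randomized algorithms in dimensions $d\ge7$ (arXiv:2612.39689) and $d\ge6$ (arXiv:2612.42959). Those results concern one noiseless function. For stochastic *convex* problems, Foster et al. (2019) obtain $\widetilde{\mathcal O}(\epsilon^{-2})$ samples.

Our lower bound borrows three ideas: Bernoulli masking of information (Arjevani et al., 2023), encoding a pebbling schedule in a landscape (Hubáček and Yogev, 2017), and replacing nested expressions by penalized auxiliary variables (Carreira-Perpiñán and Wang, 2014). The new ingredient is a tree of shared keys, stored at many scales in functions of only three or four variables.

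## 3 Multi-scale Increment Algorithm

We first state the model, and then develop the method and its guarantee. All proofs are in the appendix.

### 3.1 Assumptions

We use Euclidean norms for vectors and operator norms for matrices. The Jacobian $\nabla f_i$ is a $d_i\times d_{i-1}$ matrix.

**Assumption 3.1.** The initial point satisfies $F(\mathbf x^1)-\inf F\le\Delta_F$.

**Assumption 3.2.** Each $f_i$ is $L_f$-Lipschitz and each $\nabla f_i$ is $L_J$-Lipschitz.

**Remark:** We take all constants positive and $L_f\ge1$. By the chain rule, $F$ is $L_f^T$-Lipschitz and $L_F$-smooth with $L_F=TL_JL_f^{2T}$.

**Assumption 3.3.** At every $\mathbf y$, the estimates $f_i(\mathbf y;\xi)$ and $\nabla f_i(\mathbf y;\xi)$ are unbiased, and

$$\mathbb E\|f_i(\mathbf y;\xi)-f_i(\mathbf y)\|^2\le\sigma^2,\qquad \mathbb E\|\nabla f_i(\mathbf y;\xi)-\nabla f_i(\mathbf y)\|^2\le\sigma^2 .$$

**Assumption 3.4.** Each $f_i$ has order $q$.

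**Remark:** Only Assumption 3.4 is added to the setting of Jiang et al. (2026), and it restricts only the mean $f_i$. The noise may couple all coordinates. The algorithm knows $q$ and the constants above, but it does not know which coordinates interact.

By *average smoothness* we mean the additional conditions

$$\mathbb E\|f_i(\mathbf y;\xi)-f_i(\mathbf y';\xi)\|^2\le L_f^2\|\mathbf y-\mathbf y'\|^2,\quad \mathbb E\|\nabla f_i(\mathbf y;\xi)-\nabla f_i(\mathbf y';\xi)\|^2\le L_J^2\|\mathbf y-\mathbf y'\|^2.\tag{2}$$

One *sample* is the pair $(f_i(\mathbf y;\xi),\nabla f_i(\mathbf y;\xi))$ at a level and point chosen by the algorithm. The seed $\xi$ is not observed. Our method uses a fresh independent seed each time. Our lower bounds also allow any earlier seed to be reused, with each evaluation counted as one sample.

### 3.2 The Proposed Method

Let $q\le3$. The method builds a model of the increments of $F$ on a ball, minimizes this model plus a small cone, and halves the radius. We begin with the increments of one level $f_i$ around an anchor point $\mathbf u$.

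For a set $U$ of coordinates, let $\mathbf v_U$ agree with $\mathbf v$ on $U$ and vanish elsewhere. Define the slice $g_U(\mathbf v)=f_i(\mathbf u+\mathbf v_U)-f_i(\mathbf u)$.

**Lemma 3.5.** *Under Assumption 3.4,*

$$f_i(\mathbf u+\mathbf v)-f_i(\mathbf u)=\sum_{1\le|S|\le q}\ \sum_{\emptyset\ne U\subseteq S}(-1)^{|S\setminus U|}g_U(\mathbf v).\tag{3}$$

*The right side has at most $M=(4d)^q$ terms.*

It therefore suffices to estimate slices of at most $q$ variables. Given a radius $R$ and an accuracy $\gamma$, let $G^2=L_f^2+\sigma^2$. Let $\Lambda\ge0$ be the least integer with $4^\Lambda\ge3ML_JR/\gamma$. On each slice, consider the grids

$$\mathcal G_{-1}=\{0\},\qquad \mathcal G_l=(2^{-l}R\,\mathbb Z)^U\cap[-R,R]^U\quad(0\le l\le\Lambda).$$

Each $\mathbf v\in\mathcal G_l$ has a parent $\mathbf v^-\in\mathcal G_{l-1}$ with $\|\mathbf v-\mathbf v^-\|_\infty\le2^{-l}R$. For $t$ uniform on $[0,1]$, the vector

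$$\nabla f_i\big(\mathbf u+\mathbf v^-+t(\mathbf v-\mathbf v^-);\xi\big)(\mathbf v-\mathbf v^-)\tag{4}$$

has mean $g_U(\mathbf v)-g_U(\mathbf v^-)$. We estimate this mean by the coordinate-wise median of logarithmically many averages of (4), each with batch size

$$N_l=\left\lceil 64(\Lambda+1)^2M^2G^2\gamma^{-2}\,4^{-l}\right\rceil .$$

Adding these estimates along parent links gives values on $\mathcal G_\Lambda$. We interpolate them multilinearly and substitute the result into (3). This defines the increment model $D_i$.

**Lemma 3.6.** *Suppose Assumptions 3.2–3.4 hold with $q\le3$. Let $\delta\in(0,1)$ and $Z=1+12ML_JR/\gamma$. With probability at least $1-\delta$,*

$$\sup_{\|\mathbf v\|\le R}\big\|D_i(\mathbf v)-\big(f_i(\mathbf u+\mathbf v)-f_i(\mathbf u)\big)\big\|\le\gamma R.\tag{5}$$

*The number of samples is*

$$\mathcal O\left(M\Big[Z^{q/2}+M^2G^2\gamma^{-2}Z^{\max\{q-2,0\}/2}\log^3(2Z)\Big]\log\frac{2MdZ}{\delta}\right).$$

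**Remark:** Refining a grid multiplies the number of edges by about $2^q$ and divides the variance of each edge by $4$. For $q\le2$, the sampling noise therefore costs no more on a fine grid than on a coarse one. Function-value samples lack this property, because their variance does not shrink with the mesh.

Next we combine the levels. For a center $\mathbf c$ and radius $r$, set $R=L_f^Tr$ and $\mathbf u_0=\mathbf c$. For $i=1,\dots,T$, build $D_i$ at the anchor $\mathbf u_{i-1}$, and let $\mathbf u_i$ be a median-of-means estimate of $f_i(\mathbf u_{i-1})$. With $\operatorname{Clip}_R$ denoting projection onto the ball of radius $R$, define

$$\mathbf v_0=\mathbf x-\mathbf c,\qquad \mathbf v_i=\operatorname{Clip}_R\big[D_i(\mathbf v_{i-1})\big],\qquad \widehat F(\mathbf x)=\mathbf v_T.\tag{6}$$

**Lemma 3.7.** *Suppose Assumption 3.2 holds, every $D_i$ satisfies (5) at its anchor, and $\|\mathbf u_i-f_i(\mathbf u_{i-1})\|\le\gamma$ for every $i$. Let $C_T=TL_f^{2T}(1+TL_JL_f^T)$. Then*

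$$\big|\widehat F(\mathbf x)-\big(F(\mathbf x)-F(\mathbf c)\big)\big|\le C_T\gamma r\qquad\text{whenever }\|\mathbf x-\mathbf c\|\le r .$$

**Remark:** The anchors have error $\gamma$, while the model has error proportional to $\gamma r$, however small $r$ is. The clipping radius comes from Lipschitz continuity, so no bound on function values is needed.

We call the resulting procedure the Multi-scale Increment Method (MIM).

> **Algorithm 1: MIM**
>
> 1. Set $K=\lceil\log_2(2+8L_F\Delta_F/\epsilon^2)\rceil$, $\alpha=\epsilon/(2K)$ and $\gamma=\alpha/(8C_T)$.
> 2. For $k=1,\dots,K$:
>    - Set $r_k=2^{1-k}\Delta_F/\alpha$.
>    - Build $\widehat F_k$ by (6), with center $\mathbf x^k$, radius $r_k$ and accuracy $\gamma$. Allow failure probability $\delta/(2KT)$ for each $D_i$ and each $\mathbf u_i$.
>    - Let $\mathbf x^{k+1}$ minimize $\widehat F_k(\mathbf x)+k\alpha\|\mathbf x-\mathbf x^k\|$ over a finite $\frac{\alpha r_k}{4(L_f^T+1)}$-net of the ball $\|\mathbf x-\mathbf x^k\|\le r_k$.
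> 3. Return $\mathbf x^{K+1}$.

**Theorem 3.8.** *Suppose Assumptions 3.1–3.4 hold with $q\le3$, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, MIM returns an $\epsilon$-stationary point. It uses at most*

$$P\,\epsilon^{-\max\{q,2\}}\log^8\frac{P}{\epsilon\delta}$$

*samples, where $P$ is a fixed polynomial in $d,T,L_f^T,L_J,\sigma,\Delta_F$.*

**Remark:** MIM has logarithmically many stages, where mini-batch descent takes $\mathcal O(\epsilon^{-2})$ steps. Searching the net uses no samples, but the net has $\mathcal O(L_f^TK/\epsilon)^{d_0}$ points. The running time is thus polynomial in $1/\epsilon$ only for fixed $d_0$. The theorem is consistent with Arjevani et al. (2023), whose dimension grows with $1/\epsilon$.

## 4 Lower Bounds for Low-order Levels

We now show that these exponents cannot be improved, and that order four already forces the exponent $4$. We define a hard search problem and then encode it as a stationarity problem.

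Fix $q\in\{3,4\}$ and an integer $n\ge1$. Let $B$ be an integer that is sufficiently large in terms of $n$. In the construction and its analysis, $\mathcal O(\cdot)$ and $\Omega(\cdot)$ hide constants depending only on $n$. For ranks $j=0,\dots,n$, set

$$b=B^{q-2},\qquad \lambda_j=B^{2n}b^{\,j-n},\qquad w_j=\lambda_j/B^j,\qquad p_j=B^{2j-2n}.$$

**The search problem.** The tree $\mathcal T_0$ is a single leaf, of rank $0$. The tree $\mathcal T_j$ has nodes $\nu_1,\dots,\nu_b$ of rank $j$ and is rooted at $\nu_b$. The children of $\nu_i$ are the root of its own copy of $\mathcal T_{j-1}$ and, if $i>1$, the node $\nu_{i-1}$. We work with $\mathcal T_n$, which has $b^n$ leaves. We write $\mu\prec\nu$ if $\mu$ is a child of $\nu$, and $\nu^+$ for the parent of $\nu$.

Each child $\mu$ of a rank-$j$ node $\nu$ receives an independent uniform *share* $\mathbf h_\mu\in\{0,\dots,B-1\}^{qj}$. The *key* of $\nu$ is

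$$\mathbf a_\nu=\sum_{\mu\prec\nu}\mathbf h_\mu\in\{0,\dots,2B-2\}^{qj}.$$

The key of a leaf is the empty vector. A seed $\xi$ consists of independent coins $\xi_\nu\sim\mathrm{Bernoulli}(p_j)$, where $j$ is the rank of $\nu$.

A *probe* names a node $\nu$, a guess $\mathbf a$, and a fresh or previously used seed. It succeeds if $\mathbf a=\mathbf a_\nu$ and $\xi_\nu=1$. A success reveals the share of $\nu$, if it has one, and the keys of its children. Otherwise only the failure is reported.

**Lemma 4.1.** *A randomized strategy with at most $Q$ probes outputs the key of the root with probability at most $8(Q+1)B^{-qn}$.*

**Remark:** Guessing a rank-$j$ key costs about $B^{qj}/p_j=b^jB^{2n}$ probes. This equals the cost of successfully probing $b^j$ leaves, so no rank offers a shortcut.

**The landscape.** List the nodes of $\mathcal T_j$ recursively: the first copy of $\mathcal T_{j-1}$, then $\nu_1$, then the second copy, then $\nu_2$, and so on. At the end of the list for $\mathcal T_n$, append a terminal node $*$ whose only child is the root. Put $\lambda_\nu=\lambda_j$ for a node of rank $j$, and $\lambda_*=\lambda_n$. In this order, give the nodes consecutive intervals $I_\nu=[t_\nu,t_\nu+3\lambda_\nu]$, starting at time $0$. The *lifetime* of $\nu\ne*$ is the closed interval from the start of $I_\nu$ to the end of $I_{\nu^+}$.

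The variable $\mathbf x$ consists of a clock $s\in\mathbb R$ and, for each rank $j$, three *registers* in $\mathbb R^{qj}$. The nodes of rank $j$ use these three registers cyclically, in list order. Dividing a rank-$j$ register by $\lambda_j$ gives its *normalized* coordinates. We write $\mathbf z_\nu$ for the normalized register of $\nu$.

We use the following fixed functions.

- $\mathrm{st}$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- $\mathrm{cl}$ is smooth and compactly supported, with $|\mathrm{cl}|\le2$ and $\mathrm{cl}(t)=t$ on $[-1,1]$. We put $\ell(t)=3B\,\mathrm{cl}(t/(3B))$ and apply it coordinate-wise.
- $\phi(t)=\cos^2(2\pi t)$ for $|t|\le1/4$, and $\phi(t)=0$ otherwise.
- $\mathrm{Hub}_w$ is the Huber function, with $\mathrm{Hub}_w(0)=0$ and $\mathrm{Hub}_w'(t)=\max\{-w,\min\{w,t\}\}$.

The bump $\psi_\nu=\prod_c\phi(z_{\nu,c}-a_{\nu,c})$ indicates whether the register of $\nu$ holds its key. It equals $1$ for a leaf, and we set $\psi_*=0$. The clock enters through

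$$\beta_\nu(s)=\mathrm{st}\Big(\frac{s-t_\nu}{\lambda_\nu}-1\Big),\qquad \chi_\nu(s)=\mathrm{st}\Big(\frac{s-t_\nu}{\lambda_\nu}\Big)\,\mathrm{st}\Big(3-\frac{s-t_\nu}{\lambda_\nu}\Big),$$

$$\bar A_\nu(s)=\lambda_\nu+4(s-t_\nu)+\sum_{\mu\prec\nu}\bar A_\mu(t_\nu+3\lambda_\nu),\qquad A_\nu=\beta_\nu(1-\beta_{\nu^+})\bar A_\nu .$$

For the terminal node we set $A_*=\beta_*\bar A_*$ and $\chi_*=0$. Now define

$$H(\mathbf x)=-s+\sum_\nu A_\nu(s)(1-\psi_\nu)+B^{-4}\sum_{\nu\ne*}\lambda_\nu\chi_\nu(s)W_\nu+\sum_j\sum_{z}\lambda_j\,\mathrm{Hub}_1\big(\operatorname{dist}(z,[0,2B])\big),\tag{7}$$

where $z$ runs over the normalized register coordinates of rank $j$, and

$$W_\nu=\tfrac12\|\ell(\mathbf z_\nu)\|^2-\sum_{\mu\prec\nu}\psi_\mu\big(B^3+\langle\mathbf h_\mu,\ell(\mathbf z_\nu)\rangle\big)-\psi_\nu\sum_{\mu\prec\nu}\big(B^3-\tfrac12\|\ell(\mathbf z_\mu)-\mathbf a_\mu\|^2\big).$$

**Lemma 4.2.** *If $\|\nabla H(\mathbf x)\|\le B^{-15}$, then $\psi_{\rm root}>1/2$. In particular, rounding $\mathbf z_{\rm root}$ gives the key of the root.*

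**Remark:** The term $-s$ drives the clock forward, and the weights $A_\nu$ drive it back when a required key is missing. If the children of $\nu$ hold their keys, $W_\nu$ pulls $\mathbf z_\nu$ to the sum of their shares. If $\nu$ holds its key, $W_\nu$ pulls the children to theirs. This second pull removes spurious saddle points.

The function $H$ has high order. The next lemma replaces it by a composition of low-order levels.

**Lemma 4.3.** *For every choice of shares there is a two-level problem of width at most $C_0n^3$, with $C_0$ an absolute constant, such that:*

*(a) Assumptions 3.1–3.4 hold with order $q$ and $L_f=L_J=\sigma=\Delta_F=1$. If $q=3$, then (2) also holds.*

*(b) Each sample can be simulated with $\mathcal O(1)$ probes.*

*(c) The key of the root can be read off from any point with $\|\nabla F\|\le B^{-n-70}$.*

*The dimensions, the initial point, the simulation and the read-off rule do not depend on the shares.*

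Combining these lemmas gives the lower bounds.

**Theorem 4.4.** *Consider problems satisfying Assumptions 3.1–3.4 with $L_f=L_J=\sigma=\Delta_F=1$.*

*(i) Let $q\in\{3,4\}$ and $\kappa\in(0,1)$. There is a width $d=\mathcal O(\kappa^{-3})$, with an absolute implied constant, for which the following holds for all sufficiently small $\epsilon$. For every randomized algorithm using at most $\epsilon^{-q+\kappa}$ samples, there is a two-level problem of order $q$ and width $d$ on which it finds an $\epsilon$-stationary point with probability at most $1/2$. For $q=3$, this problem satisfies (2).*

*(ii) Let $\epsilon\le1/4$. Success probability $2/3$ requires more than $\epsilon^{-2}/24$ samples, even for $T=d=q=1$ and under (2).*

The same landscape shows that the rate of Theorem 3.8 depends on access to the individual levels.

**Theorem 4.5.** *For every $\kappa\in(0,1)$ there are $T$ and $d$ for which the following holds for all sufficiently small $\epsilon$. Consider a randomized algorithm that sees only end-to-end samples $(F(\mathbf x;\xi),\nabla F(\mathbf x;\xi))$ and uses at most $\epsilon^{-3+\kappa}$ of them. It finds an $\epsilon$-stationary point with probability at most $1/2$ on some instance in which:*

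- *$F$ is a composition of $T$ order-one levels of width $d$, satisfying Assumptions 3.1 and 3.2 with constants $1$;*
- *the end-to-end oracle is unbiased, has variance at most $1$, and is average smooth with constants $1$.*

**Remark:** Given any level-wise oracle satisfying Assumption 3.3, MIM solves the same objectives with $\widetilde{\mathcal O}(\epsilon^{-2})$ samples.

To complete the table we use two known upper bounds. Under Assumptions 3.1–3.3, a point with $\mathbb E\|\nabla F\|\le\epsilon$ can be found with $\mathcal O(\epsilon^{-4})$ samples (Jiang et al., 2026). If (2) also holds and each seed can be used at two points, $\mathcal O(\epsilon^{-3})$ samples suffice (Jiang et al., 2022). The choice of matrix norm does not matter at fixed width, and Markov's inequality gives success probability $2/3$. Since the classes of order $q$ increase with $q$, Theorems 3.8 and 4.4 yield the following.

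**Corollary 4.6.** *Let $e(q)$ be the infimum of all $e$ with this property: for every fixed depth, width and choice of constants in Assumptions 3.1–3.4, some algorithm finds an $\epsilon$-stationary point with probability $2/3$ from $\mathcal O(\epsilon^{-e})$ samples. Define $e_{\rm avg}(q)$ in the same way, with (2) assumed and seeds reusable. Then*

$$e(q)=\min\{\max\{q,2\},4\},\qquad e_{\rm avg}(q)=\min\{\max\{q,2\},3\}.$$

## 5 Conclusion

For smooth Lipschitz compositions of arbitrary fixed size, the order of the levels determines the optimal sample exponent. The exponent $4$ of momentum methods is optimal exactly when $q\ge4$, and this is also the only case in which average smoothness lowers the exponent. For $q\le2$ the exponent is $2$, and reaching it requires access to the levels.

Two questions remain open. We do not know whether the rates for $q\le3$ can be attained in time polynomial in both $d$ and $1/\epsilon$. Our lower bounds also lose $\kappa$ in the exponent, so they do not give the exact exponent at each individual width.

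## A Proof of Lemma 3.5

By Möbius inversion, the left side of (3) equals

$$\sum_{S}\sum_{U\subseteq S}(-1)^{|S\setminus U|}g_U(\mathbf v),$$

where $S$ runs over all sets of coordinates and $g_\emptyset=0$. Suppose $|S|>q$. Each summand of $f_i$ is independent of some coordinate $c\in S$. Its contributions for $U$ and $U\cup\{c\}$ cancel, so the inner sum vanishes. The number of remaining terms is at most $\sum_{a=1}^q(2d)^a\le(4d)^q$. ∎

## B Proof of Lemma 3.6

We first recall the median-of-means bound. Let $X$ have at most $d$ coordinates, with variances $\varsigma_c^2$ summing to at most $\varsigma^2$. By Chebyshev's inequality, an average of $N$ copies misses $\mathbb EX_c$ by more than $2\varsigma_c/\sqrt N$ with probability at most $1/4$. By Hoeffding's inequality and a union bound, the coordinate-wise median of $m$ independent averages is within $2\varsigma/\sqrt N$ of $\mathbb EX$, except with probability $de^{-m/8}$.

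Since $q\le3$, an edge into $\mathcal G_l$ has length at most $2^{1-l}R$. The vector (4) therefore has second moment at most $(2^{1-l}GR)^2$. Also $|\mathcal G_l|\le27\cdot2^{ql}$ and $4^\Lambda\le Z$, so all slices together have at most $54MZ^{3/2}$ edges.

Let $m$ be the least odd integer above $8\log(54MdZ^{3/2}/\delta)$. With probability at least $1-\delta$, every edge estimate has error at most

$$\frac{2^{2-l}GR}{\sqrt{N_l}}\le\frac{\gamma R}{2M(\Lambda+1)}.$$

Each value on $\mathcal G_\Lambda$ is a sum of $\Lambda+1$ edge estimates, so its error is at most $\gamma R/(2M)$.

At a point $\mathbf v$, multilinear interpolation uses convex weights on the corners of a grid cell, and the weighted mean of these corners is $\mathbf v$. The linear Taylor terms at $\mathbf v$ therefore cancel. Interpolation adds an error of at most

$$\tfrac12L_J\cdot3R^24^{-\Lambda}\le\gamma R/(2M).$$

Each slice is thus accurate to $\gamma R/M$, and Lemma 3.5 gives (5).

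The number of samples is at most $Mm\sum_{l=0}^\Lambda27\cdot2^{ql}N_l$. The stated bound follows from

$$\sum_{l=0}^\Lambda2^{ql}\le2Z^{q/2},\qquad \sum_{l=0}^\Lambda2^{(q-2)l}\le(\Lambda+1)Z^{\max\{q-2,0\}/2}.\qquad∎$$

## C Proof of Lemma 3.7

Let $\mathbf y_i(\mathbf x)=f_i\circ\cdots\circ f_1(\mathbf x)$, with $\mathbf y_0(\mathbf x)=\mathbf x$. Put $\bar{\mathbf v}_i=\mathbf y_i(\mathbf x)-\mathbf y_i(\mathbf c)$. Lipschitz continuity gives

$$\|\bar{\mathbf v}_i\|\le R,\qquad \|\mathbf u_i-\mathbf y_i(\mathbf c)\|\le TL_f^T\gamma .$$

Integrating the Jacobian along two parallel segments shows that, for all $\mathbf u,\mathbf y,\mathbf v$,

$$\big\|\big(f_i(\mathbf u+\mathbf v)-f_i(\mathbf u)\big)-\big(f_i(\mathbf y+\mathbf v)-f_i(\mathbf y)\big)\big\|\le L_J\|\mathbf u-\mathbf y\|\,\|\mathbf v\| .$$

Clipping does not increase the distance to $\bar{\mathbf v}_i$. We apply (5), then replace $\mathbf v_{i-1}$ by $\bar{\mathbf v}_{i-1}$, and then replace $\mathbf u_{i-1}$ by $\mathbf y_{i-1}(\mathbf c)$. This yields

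$$\|\mathbf v_i-\bar{\mathbf v}_i\|\le\gamma R+L_f\|\mathbf v_{i-1}-\bar{\mathbf v}_{i-1}\|+TL_JL_f^T\gamma R .$$

Since $\mathbf v_0=\bar{\mathbf v}_0$, we obtain $|\mathbf v_T-\bar{\mathbf v}_T|\le TL_f^T(1+TL_JL_f^T)\gamma R=C_T\gamma r$. ∎

## D Proof of Theorem 3.8

Each estimate uses fresh samples, so its guarantee holds conditionally on the past. For the anchors, batches of size $\lceil4\sigma^2/\gamma^2\rceil$ suffice by the bound in Appendix B. With probability at least $1-\delta$, all $2KT$ estimates succeed. By Lemma 3.7, each $\widehat F_k$ then has error at most $\alpha r_k/8$ on its ball.

On this event we prove by induction that, for $k=1,\dots,K+1$,

$$F(\mathbf x)+(k-1)\alpha\|\mathbf x-\mathbf x^k\|\ge F(\mathbf x^k)-\alpha r_k\qquad\text{for all }\mathbf x.\tag{8}$$

For $k=1$ this is Assumption 3.1. Suppose it holds for some $k\le K$, and put $\Phi(\mathbf x)=F(\mathbf x)+k\alpha\|\mathbf x-\mathbf x^k\|$. By (8), $\Phi(\mathbf x)\ge\Phi(\mathbf x^k)$ whenever $\|\mathbf x-\mathbf x^k\|\ge r_k$. Hence $\Phi$ attains its global minimum in the ball.

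The function $\Phi$ is $(L_f^T+1)$-Lipschitz, so restricting to the net costs at most $\alpha r_k/4$. The model error costs at most another $\alpha r_k/4$. Thus $\Phi(\mathbf x^{k+1})\le\min\Phi+\alpha r_{k+1}$. By the triangle inequality,

$$F(\mathbf x)+k\alpha\|\mathbf x-\mathbf x^{k+1}\|\ge\Phi(\mathbf x)-k\alpha\|\mathbf x^{k+1}-\mathbf x^k\|\ge F(\mathbf x^{k+1})-\alpha r_{k+1},$$

which completes the induction.

For $k=K+1$, inequality (8) and the choice of $K$ give

$$F(\mathbf x)+\frac\epsilon2\|\mathbf x-\mathbf x^{K+1}\|\ge F(\mathbf x^{K+1})-\frac{\epsilon^2}{8L_F}.$$

Suppose $\|\nabla F(\mathbf x^{K+1})\|>\epsilon$. Take $\mathbf x$ at distance $\epsilon/(2L_F)$ from $\mathbf x^{K+1}$ in the negative gradient direction. By smoothness, the left side is strictly smaller than the right side, a contradiction.

It remains to count samples. Up to polynomial factors in the listed parameters, $\gamma^{-1}$ and $\sqrt Z$ are at most $K/\epsilon$ at every stage. Summing the bound of Lemma 3.6 and the cost of the anchors over $K$ stages and $T$ levels gives the result. ∎

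## E Proof of Lemma 4.1

Append a final probe at the root, with the strategy's output as the guess. Since $p_n=1$, this probe succeeds whenever the output is correct. Say that a node is *opened* at its first successful probe. It suffices to bound the probability that the root is opened.

Call a node *early* if it is opened before all its proper ancestors. Call an early node *lucky* if it is a leaf, or if some child is still unopened when it is opened. An opened root is early. If an early node is not lucky, then all its children are early. Hence, when the root is opened, the subtrees of the lucky nodes cover all leaves. A node of rank $j(\nu)$ has at most $b^{j(\nu)}$ leaves in its subtree, so

$$b^n\Pr(\text{the root is opened})\le\sum_\nu b^{j(\nu)}\Pr(\nu\text{ is lucky}).\tag{9}$$

Fix a node $\nu$ of rank $j\ge1$ and a child $\mu$. Let $E$ be the event that $\nu$ is opened before $\mu$ and before all its own proper ancestors. Let $Q_\nu$ be the number of probes made at $\nu$, and put $\varrho=p_jB^{-qj}$.

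Condition on the strategy's randomness, on all shares except $\mathbf h_\mu$, and on all coins except those of $\nu$. Consider the reference run in which every probe at $\nu$ is answered by failure. Stop this run at the first success at $\mu$ or at a proper ancestor of $\nu$. The share $\mathbf h_\mu$ affects only the outcomes at $\nu$ and the data revealed by successes at $\mu$ and $\nu^+$. The reference run is therefore determined by the conditioning.

Suppose the reference run makes $m$ probes at $\nu$. The key $\mathbf a_\nu$ is conditionally uniform on $B^{qj}$ values, so each of these fixed probes would succeed with probability at most $\varrho$. The actual run agrees with the reference run until one of them succeeds or the reference run stops. Hence, conditionally,

$$\Pr(E)\le\min\{1,m\varrho\}.$$

If $m\ge1$, let $m'=\min\{m,\lceil1/(2\varrho)\rceil\}$. With probability at least $1/2$, the first $m'-1$ of these probes fail, and then $Q_\nu\ge m'$. So in all cases

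$$\mathbb EQ_\nu\ge\frac{\min\{1,m\varrho\}}{4\varrho}.$$

Removing the conditioning gives $\Pr(E)\le4\varrho\,\mathbb EQ_\nu$. For a leaf, the same argument applies with $\mu$ omitted.

A node has at most two children, so $\Pr(\nu\text{ is lucky})\le8\varrho\,\mathbb EQ_\nu$. Finally, $b^j\varrho=B^{-2n}$ for every $j$, and $\sum_\nu Q_\nu\le Q+1$. Substituting into (9) and using $b^nB^{2n}=B^{qn}$ proves the lemma. ∎

## F Proof of Lemma 4.2

**Step 1: the schedule.** The intervals of a copy of $\mathcal T_j$ have total length $E_j$, where $E_0=3\lambda_0$ and $E_j=b(3\lambda_j+E_{j-1})$. By induction, $E_j\le3(j+1)b\lambda_j$. The parent of a rank-$j$ node is either the next node in the list or the next node of rank $j$. In the second case, exactly one copy of $\mathcal T_{j-1}$ lies between them. This has two consequences.

First, the lifetime of a rank-$j$ node has length $\mathcal O(b\lambda_j)$. Second, it ends no later than the interval of the next rank-$j$ node. Since three registers are used cyclically, **the lifetimes of nodes sharing a rank-$j$ register are at distance at least $3\lambda_j$.**

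At the end of the lifetime of $\nu$, the value of $\bar A_\nu$ is the sum of $\lambda_\mu+4\,|\text{lifetime of }\mu|$ over the subtree of $\nu$. If $\nu$ has rank $j$, this subtree has at most $b^{j-i+1}$ nodes of rank $i$. As $b\le B^2$, we obtain

$$\lambda_\nu\le\bar A_\nu=\mathcal O(B^4\lambda_\nu)\ \text{ on the lifetime of }\nu,\qquad \bar A_\nu\ge\sum_{\mu\prec\nu}\bar A_\mu\ \text{ on }I_\nu.\tag{10}$$

The second inequality is immediate from the definition. Both statements hold for $*$ on $I_*$.

**Step 2: the register derivatives.** Put $\tau=B^{-15}$. Suppose for contradiction that $\|\nabla H(\mathbf x)\|\le\tau$ and $\psi_{\rm root}\le1/2$. Outside the union of the intervals, $\partial_sH\in\{-1,3\}$, so $s\in I_\nu$ for some $\nu$.

Call a node *live* if it is $\nu$ or its lifetime contains $I_\nu$. There are $\mathcal O(1)$ live nodes, and their registers are distinct. The terms of all other nodes vanish at $\mathbf x$, together with their gradients.

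Suppose a normalized coordinate lies outside $[-1,2B+1]$. Then all bumps on its register vanish near $\mathbf x$. In the corresponding partial derivative with respect to $\mathbf x$, the Huber term contributes $\pm1$ and $W_\nu$ contributes $\mathcal O(1/B)$. This is impossible, so $\ell$ acts as the identity near $\mathbf x$.

Call a term *aligned* for $\mu$ if its derivative in each $z_{\mu,c}$ is zero or has the sign of $z_{\mu,c}-a_{\mu,c}$. Gradients of aligned terms cannot cancel. The Huber terms are aligned, and so is $-\psi_\mu$. Since $|\phi'(t)|\ge|t|\phi(t)$,

$$\|\nabla_{\mathbf z_\mu}\psi_\mu\|\ge\psi_\mu\|\mathbf z_\mu-\mathbf a_\mu\|.$$

Write $\delta_\mu=1-\psi_\mu$. Since $\psi_\mu$ is Lipschitz, $\delta_\mu=\mathcal O(\|\mathbf z_\mu-\mathbf a_\mu\|)$ for $\mu\ne*$. Also $\|\nabla_{\mathbf z_\mu}H\|\le\lambda_\mu\tau$. The brackets containing $B^3$ in $W_\nu$ are positive, because their other parts are $\mathcal O(B^2)$.

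For a live node $\mu\ne\nu$, every term involving $\mathbf z_\mu$ is therefore aligned. Keeping only $-A_\mu\psi_\mu$ gives

$$A_\mu\psi_\mu\delta_\mu=\mathcal O(\lambda_\mu\tau).\tag{11}$$

For a child $\mu\prec\nu$, we may instead keep the quadratic term in $\mathbf z_\mu$. Since $\lambda_\mu\le\lambda_\nu$, this gives

$$B^{-4}\chi_\nu\psi_\nu\delta_\mu=\mathcal O(\tau).\tag{12}$$

Now let $\nu\ne*$. The first two parts of $W_\nu$ have $\mathbf z_\nu$-gradient

$$\mathbf z_\nu-\sum_{\mu\prec\nu}\psi_\mu\mathbf h_\mu=(\mathbf z_\nu-\mathbf a_\nu)+\sum_{\mu\prec\nu}\delta_\mu\mathbf h_\mu .$$

Apart from the last sum, all contributions to $\nabla_{\mathbf z_\nu}H$ are aligned. Since $\|\mathbf h_\mu\|=\mathcal O(B)$,

$$\Big(\frac{A_\nu\psi_\nu}{\lambda_\nu}+B^{-4}\chi_\nu\Big)\delta_\nu=\mathcal O\Big(\tau+B^{-3}\chi_\nu\sum_{\mu\prec\nu}\delta_\mu\Big).\tag{13}$$

Multiply (13) by $\psi_\nu$ and apply (12). Together with (11) and $\psi_*=0$, this shows that

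$$\psi_\mu^2\delta_\mu=\mathcal O(B^{-14})\quad\text{for every live }\mu\text{ with }A_\mu\ge\lambda_\mu/2.\tag{14}$$

For such a node, $\delta_\mu$ is within $\mathcal O(B^{-7})$ of $0$ or $1$.

**Step 3: the clock derivative.** Write $\beta=\beta_\nu(s)$, and let $\mathcal L$ be the set of live nodes other than $\nu$ and its children. The term containing $W_\nu$ contributes $\mathcal O(1/B)$ to $\partial_sH$. Hence

$$\partial_sH=-1+4\sum_{\mu\in\mathcal L}\delta_\mu+4\beta\delta_\nu+4(1-\beta)\sum_{\mu\prec\nu}\delta_\mu+\beta'\Big(\bar A_\nu\delta_\nu-\sum_{\mu\prec\nu}\bar A_\mu\delta_\mu\Big)+\mathcal O(1/B).$$

By (10), $0\le\beta'\bar A_\nu=\mathcal O(B^4)$, and (14) applies to every $\mu\in\mathcal L$. There are three cases.

*Case 1: $s$ lies in an outer third of $I_\nu$.* Then $\beta\in\{0,1\}$ and $\beta'=0$. Estimate (14) applies to each $\delta_\mu$ with a nonzero coefficient. So $\partial_sH$ is within $\mathcal O(1/B)$ of $-1+4\mathbb Z$.

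*Case 2: $s$ lies in the middle third and $\psi_\nu>B^{-5}$.* Then $\nu\ne*$ and $\chi_\nu=1$. By (12), every child has $\delta_\mu=\mathcal O(B^{-6})$. By (13), $\delta_\nu=\mathcal O(B^{-5})$. Again $\partial_sH$ is within $\mathcal O(1/B)$ of $-1+4\mathbb Z$.

*Case 3: $s$ lies in the middle third and $\psi_\nu\le B^{-5}$.* By (10), the term containing $\beta'$ is at least $-\mathcal O(1/B)$. If $\beta\ge1/2$, the term $4\beta\delta_\nu$ gives $\partial_sH\ge1-\mathcal O(1/B)$.

Suppose instead that $\beta<1/2$. Some child has $\delta_\mu=\Omega(1/B)$. This follows from (13) if $\nu\ne*$, and from $\psi_{\rm root}\le1/2$ if $\nu=*$. That child has $A_\mu\ge\lambda_\mu/2$, so (14) gives $\psi_\mu=\mathcal O(B^{-6})$. The term $4(1-\beta)\delta_\mu$ now gives $\partial_sH\ge1-\mathcal O(1/B)$.

In every case $|\partial_sH|\ge1/2$ for large $B$, a contradiction. ∎

## G Proof of Lemma 4.3

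**Step 1: separating the hidden coefficients.** Write $H=H_0+\sum_{\nu\ne*}\psi_\nu Y_\nu$, where $H_0$ collects the terms of (7) with no factor $\psi$, and

$$Y_\nu=-A_\nu-B^{-4}\lambda_{\nu^+}\chi_{\nu^+}\big(B^3+\langle\mathbf h_\nu,\ell(\mathbf z_{\nu^+})\rangle\big)-B^{-4}\lambda_\nu\chi_\nu\sum_{\mu\prec\nu}\big(B^3-\tfrac12\|\ell(\mathbf z_\mu)-\mathbf a_\mu\|^2\big).$$

The middle term is absent for the root. The function $H_0$ has order two and does not depend on the shares. By Step 1 of Appendix F, its gradient is bounded by $\mathcal O(B^4)$ and is $\mathcal O(B^4)$-Lipschitz. Moreover, $H_0\ge-s+A_*(s)\ge-\mathcal O(B^2\lambda_n)$.

A *type* $\omega$ consists of three choices:

- a register, with rank $j$ and normalized coordinates $\mathbf z$;
- one of the families $\rho_\nu=A_\nu/(B^5\lambda_j)$, $\rho_\nu=\chi_\nu$ or $\rho_\nu=\chi_{\nu^+}$, indexed by the nodes using this register;
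- a monomial $\pi\in\{1,\ \ell(z')/(6B),\ (\ell(z')/(6B))^2\}$, where $z'$ is a normalized coordinate of rank $j-1$, $j$ or $j+1$.

The number of types is at most an absolute constant times $n^2$. For a given type, put $\lambda=\lambda_{\max\{j-1,0\}}$ and $w=w_j$. For both values of $q$,

$$\lambda\ge1,\qquad 1\le w\le\lambda_j\le B^2\lambda,\qquad \lambda/w\le B^j\le w\le B^n.$$

Expanding each $Y_\nu$ into monomials gives

$$H=H_0+\sum_\omega H_\omega,\qquad H_\omega=\lambda\,\pi\sum_\nu\theta_\nu\,\rho_\nu(s)\,\psi_\nu.\tag{15}$$

The coefficients $\theta_\nu=\theta_{\omega,\nu}$ satisfy $|\theta_\nu|\le B^7$. They are determined by the data that a successful probe at $\nu$ reveals.

**Step 2: storing the coefficients in a function of $q$ variables.** Fix a type. For a node $\nu$ using its register and for $\mathbf a\in\{0,\dots,2B-2\}^{qj}$, define the *cell*

$$\{\mathbf x:\ s\in\text{lifetime of }\nu,\ \ \|\mathbf z-\mathbf a\|_\infty\le1/4\}.$$

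The cells are finitely many disjoint closed sets. Let

$$V(\mathbf x)=\lambda\,\pi\cdot\Big(\sum_\nu\rho_\nu(s)\Big)\prod_{c=1}^{qj}\Big(\sum_{a=0}^{2B-2}\phi(z_c-a)\Big).$$

This function does not depend on the shares. Both $V$ and $H_\omega$ vanish outside the cells. Near the cell $(\nu,\mathbf a)$, we have $H_\omega=\Theta V$ with the constant $\Theta=\theta_\nu\mathbf 1[\mathbf a=\mathbf a_\nu]$.

We give each cell an address $\iota(\nu,\mathbf a)\in\mathbb Z^q$. Split $\mathbf a$ into $q$ groups of $j$ digits, and read each group as an integer in base $2B$. To the first integer, add $(2B)^j$ times the serial number of $\nu$ among the nodes using the register. The map $\iota$ is injective.

Let $\mathrm{rd}$ be a fixed smooth function with bounded first and second derivatives, equal to $a$ on $[a-\frac14,a+\frac14]$ for every integer $a$. Let $\mathrm{cnt}(s)$ be smooth and equal to the serial number of $\nu$ on the lifetime of $\nu$. The gaps between lifetimes let us take $|\mathrm{cnt}'|=\mathcal O(1/\lambda_j)$ and $|\mathrm{cnt}''|=\mathcal O(1/\lambda_j^2)$. Put

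$$\mathbf r(\mathbf x)=\lambda\big(\mathrm{cnt}(s),\mathrm{rd}(z_1),\dots,\mathrm{rd}(z_{qj})\big).$$

The address is linear in the digits and the serial number, and $w(2B)^j=\mathcal O(\lambda_j)$. Hence there is a matrix $\Pi$ with $\|\Pi\|=\mathcal O(B^2)$ such that $\Pi\mathbf r(\mathbf x)=8w\,\iota(\nu,\mathbf a)$ on each cell.

Fix a smooth $\Xi:\mathbb R^q\to\mathbb R$ with $\Xi(\mathbf v)=v_1$ for $\|\mathbf v\|\le2$ and $\Xi(\mathbf v)=0$ for $\|\mathbf v\|\ge3$. Define

$$g_\omega(\mathbf v)=\lambda\sum_\nu\theta_\nu\,\Xi\big(\mathbf v/w-8\iota(\nu,\mathbf a_\nu)\big),\qquad G_\omega(y,\mathbf r)=g_\omega\Big(\Pi\mathbf r+\frac w\lambda y\,\mathbf e_1\Big)-g_\omega(\Pi\mathbf r).$$

The summands of $g_\omega$ have disjoint supports. Since $|V|\le\lambda$, we have $G_\omega(V(\mathbf x),\mathbf r(\mathbf x))=H_\omega(\mathbf x)$ everywhere. The first and second derivatives of $g_\omega$ are $\mathcal O(B^7\lambda/w)$ and $\mathcal O(B^7\lambda/w^2)$. Therefore

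$$|\partial_yG_\omega|=\mathcal O(B^7),\qquad \|\nabla_{\mathbf r}G_\omega\|=\mathcal O\big(B^9\min\{w,|y|\}\big).\tag{16}$$

**Step 3: auxiliary variables.** Write $V=\lambda\prod_{e=1}^m\varphi_e$ with $m=qj+2$. Each factor depends on at most one coordinate of $\mathbf x$. It satisfies $|\varphi_e|\le1$ and $|\varphi_e'|=\mathcal O(1/\lambda)$, and $\varphi_e'$ is $\mathcal O(1/\lambda^2)$-Lipschitz.

For each type we introduce two blocks of new variables. The *address block* is a free vector $\mathbf r$ with target $\mathbf r(\mathbf x)$. The *product block* is $(y_1,\dots,y_m)$. The target of $y_1$ is $\lambda\varphi_1$, and the target of $y_e$ is $\lambda\,\mathrm{cl}(y_{e-1}/\lambda)\varphi_e$ for $e>1$. When all targets are met, $y_m=V(\mathbf x)$.

Each scalar target depends on at most two variables. Its gradient is $\mathcal O(1)$ and is $\mathcal O(1/\lambda)$-Lipschitz. With $\eta=B^{-32}$, define

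$$\widetilde F=\eta\Big(H_0(\mathbf x)+\sum_\omega G_\omega(y_m,\mathbf r)\Big)+\sum_\omega\ \sum_{\text{new variables of }\omega}\mathrm{Hub}_w(\text{variable}-\text{target}),$$

where each type uses its own variables and its own $w$. Every penalty term involves at most three variables.

**Step 4: stationary points are preserved.** We claim that $\|\nabla\widetilde F\|\le\eta^2$ implies $\|\nabla H(\mathbf x)\|\le B^{-15}$.

Consider either block of one type. Denote its variables by $\mathbf y$, its targets by $\Gamma(\mathbf x,\mathbf y)$, and the unique solution of $\mathbf y=\Gamma(\mathbf x,\mathbf y)$ by $\mathbf y(\mathbf x)$. Let $\mathbf f$ be the gradient of $G_\omega$ in this block, and let $\boldsymbol\zeta=\mathrm{Hub}_w'(\mathbf y-\Gamma)$ coordinate-wise. Writing $\Gamma_{\mathbf x},\Gamma_{\mathbf y}$ for the partial Jacobians,

$$\nabla_{\mathbf y}\widetilde F=\eta\mathbf f+(I-\Gamma_{\mathbf y})^\top\boldsymbol\zeta .$$

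The matrix $\Gamma_{\mathbf y}$ is strictly triangular. So $(I-\Gamma_{\mathbf y})^{-1}$ is bounded and Lipschitz, with constants $\mathcal O(1)$. It follows that $\|\boldsymbol\zeta\|=\mathcal O(\eta^2+\eta\|\mathbf f\|)$, which is less than $w$ by (16). All penalties are therefore in their quadratic range, and $\mathbf y-\Gamma=\boldsymbol\zeta$. Induction along the block gives

$$\|\mathbf y-\mathbf y(\mathbf x)\|=\mathcal O(\eta^2+\eta\|\mathbf f\|).\tag{17}$$

At $\mathbf y=\mathbf y(\mathbf x)$, the matrix $(I-\Gamma_{\mathbf y})^{-1}\Gamma_{\mathbf x}$ is the Jacobian $\nabla\mathbf y(\mathbf x)$. By (17), the contribution of the block to $\nabla_{\mathbf x}\widetilde F$ is

$$-\Gamma_{\mathbf x}^\top\boldsymbol\zeta=\big[(I-\Gamma_{\mathbf y})^{-1}\Gamma_{\mathbf x}\big]^\top\big(\eta\mathbf f-\nabla_{\mathbf y}\widetilde F\big)=\eta\,\nabla\mathbf y(\mathbf x)^\top\mathbf f+\mathcal O\big(\eta^2(1+\|\mathbf f\|^2)\big).\tag{18}$$

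Applying (16) and (17) to the two blocks gives

$$|y_m-V(\mathbf x)|=\mathcal O(\eta B^7),\qquad \|\Pi\mathbf r-\Pi\mathbf r(\mathbf x)\|=\mathcal O(\eta B^{11}w).$$

There are now two cases.

- *The point $\mathbf x$ lies in a cell $(\nu,\mathbf a)$.* Both arguments of $g_\omega$ are at distance less than $2w$ from $8w\,\iota(\nu,\mathbf a)$, and $g_\omega$ is affine on that ball. Thus $\nabla_{\mathbf r}G_\omega=0$ and $\partial_yG_\omega=\Theta$. By (18), the two blocks contribute $\eta\Theta\nabla V+\mathcal O(\eta^2B^{14})$, and $\Theta\nabla V=\nabla H_\omega$.
- *The point $\mathbf x$ lies in no cell.* Then $V$, $\nabla V$ and $\nabla H_\omega$ vanish at $\mathbf x$. So $|y_m|=\mathcal O(\eta B^7)$, and (16) gives $\|\nabla_{\mathbf r}G_\omega\|=\mathcal O(\eta B^{16})$. By (18), the two blocks contribute $\mathcal O(\eta^2B^{16})$.

Summing over the types gives $\nabla_{\mathbf x}\widetilde F=\eta\nabla H(\mathbf x)+\mathcal O(\eta^2B^{16})$. Hence $\|\nabla H(\mathbf x)\|=\mathcal O(B^{-16})$, which proves the claim for large $B$.

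**Step 5: the two levels.** Let $\tilde f_1$ be the linear map that copies all variables and appends the two arguments of each $g_\omega$. It has order one and norm $\mathcal O(B^2)$. Let $\tilde f_2$ be the expression for $\widetilde F$, with these arguments treated as separate coordinates. Then $\widetilde F=\tilde f_2\circ\tilde f_1$, and the width is at most $C_0n^3$.

Since $q\ge3$, the level $\tilde f_2$ has order $q$. Each penalty is $\mathcal O(w)$-Lipschitz and $\mathcal O(1+w/\lambda)$-smooth. With the bounds on $H_0$ and $g_\omega$, this shows that $\tilde f_2$ is $\mathcal O(B^n)$-Lipschitz and $\mathcal O(B^2)$-smooth.

Start at $\mathbf x=0$ with all targets met. This point does not depend on the shares, and there $\widetilde F=\eta H(0)=0$. Also $\inf\widetilde F\ge-\mathcal O(\eta B^7\lambda_n)\ge-B^{2n}$. Now set

$$f_1=B^{-3}\tilde f_1,\qquad f_2(\mathbf v)=B^{-2n-3}\tilde f_2(B^n\mathbf v),$$

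and rescale the initial point accordingly. For large $B$, Assumptions 3.1 and 3.2 hold with constants $1$. At corresponding points, $\nabla F=B^{-n-6}\nabla\widetilde F$. Since $\eta^2=B^{-64}$, Step 4 and Lemma 4.2 prove (c).

**Step 6: the oracle.** The first level is returned exactly. In the second level, replace each $\theta_{\omega,\nu}$ by $\xi_\nu\theta_{\omega,\nu}/p_j$, and return the value and gradient of the resulting function. This oracle is unbiased.

After rescaling, the value, gradient and Hessian of a rank-$j$ summand of $g_\omega$ are bounded by $\mathcal O(B^{-28})$ times

$$\lambda B^{-2n},\qquad (\lambda/w)B^{-n},\qquad \lambda/w^2,$$

respectively. The first two quantities are at most $B^{j-n}=\sqrt{p_j}$. If $q=3$, so is the third.

At any point only $\mathcal O(1)$ summands are active, and $\mathbb E(\xi_\nu/p_j)^2=1/p_j$. Both variances are therefore at most $1$. For $q=3$, integrate the gradient and Hessian of the random part along a segment and apply Jensen's inequality. The deterministic part of $f_2$ has Lipschitz and smoothness constants $\mathcal O(1/B)$, so (2) follows. This proves (a).

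Finally, each argument of a $g_\omega$ lies within $3w$ of at most one point $8w\,\iota(\nu,\mathbf a)$. If there is no such point, its contribution is zero. Otherwise, probe $(\nu,\mathbf a)$ with the current seed. On failure, the sampled term and its gradient are zero. On success, they are determined by the revealed data. All other parts of both levels are independent of the shares. This proves (b). ∎

## H Proof of Theorem 4.4

(i) Take $n=\lceil280/\kappa\rceil$ and $B=\lfloor\epsilon^{-1/(n+70)}\rfloor$, so that $\epsilon\le B^{-n-70}$. Draw the shares at random and use the problem of Lemma 4.3. An algorithm with $N\le\epsilon^{-q+\kappa}$ samples yields a strategy with $\mathcal O(N)$ probes. By Lemma 4.1, its success probability, averaged over the shares, is at most

$$\mathcal O\big((N+1)B^{-qn}\big)=\mathcal O\big(\epsilon^{\kappa-70q/(n+70)}\big).$$

The exponent is positive, so this is at most $1/2$ for small $\epsilon$. Some fixed choice of shares does no better than the average.

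(ii) Let $F(x)$ be $2\epsilon\sin x$ or $2\epsilon\cos x$, with equal probability. The oracle returns $\xi F/p$ and $\xi F'/p$, where $\xi\sim\mathrm{Bernoulli}(p)$ and $p=4\epsilon^2$. Assumptions 3.1–3.4 and (2) hold with constants $1$.

No point is $\epsilon$-stationary for both functions. With $N$ samples, all answers are zero with probability at least $1-Np$, and in that event the output carries no information about $F$. The success probability is thus at most $1/2+Np/2$, which is less than $2/3$ when $N\le\epsilon^{-2}/24$. ∎

## I Proof of Theorem 4.5

Use the landscape with $q=3$, for which $\lambda_j=B^{n+j}$. Set

$$F(\mathbf x)=B^{-2n-8}H(B^{n-1}\mathbf x),\qquad \mathbf x^1=0.$$

Since $H(0)=0$ and $H\ge-\mathcal O(B^2\lambda_n)$, the initial gap is at most $1$. By Lemma 4.2, any point with $\|\nabla F\|\le B^{-n-24}$ reveals the key of the root.

**Step 1: $F$ is a composition of order-one levels.** Call a map *regular* if it and its Jacobian are $\mathcal O(1)$-Lipschitz. For each register of rank $j$, choose a smooth curve $\mathbf a(s)$ that equals $\mathbf a_\nu$ on the lifetime of each node $\nu$ using it. The gaps between lifetimes allow its first two derivatives to be $\mathcal O(B/\lambda_j)$ and $\mathcal O(B/\lambda_j^2)$. With $\bar\lambda=\lambda/B^n\ge1$, formula (15) becomes

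$$B^{-n-7}H_\omega=\bar\lambda\cdot\pi\cdot\Big(B^{-7}\sum_\nu\theta_\nu\rho_\nu(s)\Big)\prod_c\phi\big(z_c-a_c(s)\big).$$

Every factor after $\bar\lambda$ lies in $[-1,1]$.

Evaluate this expression at $B^{n-1}\mathbf x$. The first two of those factors, each multiplied by $\bar\lambda$, are regular functions of one coordinate of $\mathbf x$. Each $\bar\lambda(z_c-a_c(s))$ is regular and has order one. Applying the regular map $t\mapsto\bar\lambda\phi(t/\bar\lambda)$ to it gives $\bar\lambda$ times the corresponding factor.

For $|u|,|v|\le\bar\lambda$, we have

$$\frac{uv}{\bar\lambda}=\bar\lambda\,\mathrm{cl}\Big(\frac{u+v}{2\bar\lambda}\Big)^2-\bar\lambda\,\mathrm{cl}\Big(\frac{u-v}{2\bar\lambda}\Big)^2 .$$

Each multiplication thus takes one linear level and one regular order-one level. The bivariate terms of $H_0$, grouped by register coordinate, are products of the same kind. Its univariate terms are regular after the same rescaling.

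Computing all terms in parallel and adding them gives

$$B^{-n-7}H(B^{n-1}\mathbf x)=\bar f_T\circ\cdots\circ\bar f_1(\mathbf x).$$

Here every level has order one. The depth, the width, and a common bound $C\ge1$ on the Lipschitz and smoothness constants depend only on $n$.

Put $c_0=1$, $c_i=c_{i-1}^2/C$ and $f_i(\mathbf y)=c_i\bar f_i(\mathbf y/c_{i-1})$. These levels satisfy Assumption 3.2 with constants $1$. Multiplying the last level by $B^{-n-1}/c_T$, which is at most $1$ for large $B$, gives exactly $F$.

**Step 2: the end-to-end oracle.** In the definition of $F$, replace $H$ by

$$H_0+\sum_{\nu\ne*}\frac{\xi_\nu}{p_{j(\nu)}}\psi_\nu Y_\nu ,$$

and return the value and gradient. This oracle is unbiased.

By (15), the term $\psi_\nu Y_\nu$ of a rank-$j$ node is supported in the cell $(\nu,\mathbf a_\nu)$. Its value is $\mathcal O(B^7\lambda_j)$, and its gradient is bounded by $\mathcal O(B^7)$ and is $\mathcal O(B^{7-n})$-Lipschitz. After rescaling, all three bounds are $\mathcal O(\sqrt{p_j}/B)$. The rescaled $H_0$ has Lipschitz and smoothness constants $\mathcal O(1/B)$.

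Each point lies in at most one cell per register. As in Step 6 of Appendix G, the oracle therefore has variance at most $1$, is average smooth with constants $1$, and can be simulated with $\mathcal O(1)$ probes per sample.

Finally, take $n=\lceil72/\kappa\rceil$ and $B=\lfloor\epsilon^{-1/(n+24)}\rfloor$. By Lemma 4.1, an algorithm with at most $\epsilon^{-3+\kappa}$ samples has average success probability $\mathcal O(\epsilon^{\kappa-72/(n+24)})$. This is at most $1/2$ for small $\epsilon$, and some fixed choice of shares does no better than the average. ∎
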